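# Sharp Local Complexity of Deep Architectures with Reasoning Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid architecture passes the output of a neural network to an unrolled algorithm. Chen, Zhang, Reisinger and Song (2020) related the local Rademacher complexity of such a model, for quadratic energies, to the convergence, stability and sensitivity of the algorithm. We replace their bound by a sharp one. The complexity is controlled by an integral of the local dimension of the neural module over a window of scales. Stability sets the lower end of the window. The upper end is set by how well the algorithm's output identifies its input. The bound holds for all Lipschitz layers, vanishes as the sample grows, and gives fast rates. For spectral layers, including gradient descent and Nesterov's method, we prove a matching lower bound for every profile of the local dimension. This determines the worst-case cost of depth and of acceleration up to constant factors.

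## 1 Introduction

Many deep models end in an optimization routine. A **neural module** turns the input into an objective, and a **reasoning module** runs $k$ steps of an algorithm on that objective [2, 3]. Chen et al. [1] asked how the algorithm affects generalization. For quadratic objectives in dimension $d$, their main theorem (Theorem 5.1) bounds the local Rademacher complexity at level $r$ by

$$
\sqrt2\,d\,n^{-1/2}\,\mathit{Stab}(k)\Big(\sqrt{(M\,\mathit{Cvg}(k)+\sqrt r)^2C_1+C_2}+C_3+4\Big)+\mathit{Sens}(k)B_\Phi. \tag{1}
$$

Here $\mathit{Stab}$, $\mathit{Cvg}$ and $\mathit{Sens}$ measure stability, convergence and sensitivity. The $C_i$ depend on a covering number of the errors of the neural module.

The last term of (1) does not decrease with the sample size $n$. The first stays at least of order $n^{-1/2}$ as $r\to0$, so it gives no fast rate. There is also no lower bound to show that the product of stability and convergence is a real effect. This leaves a question:

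> *Given the complexity of the neural module, what is the worst-case local complexity of the whole architecture?*

**Summary of results.**

- **A sharper bound.** We prove the bound $C(\sqrt{rH/n}+BH/n)$, where $B$ bounds the loss and $H$ integrates the local dimension of the module over a window of scales (Theorem 5.1). There is no explicit factor $d$. Sensitivity enters through a logarithm, and so, at most, does convergence.
- **General layers.** The energy need not be quadratic or unconstrained, and the algorithm need not converge.
- **A matching lower bound.** For spectral layers, the leading term is attained for every profile of the local dimension (Theorem 5.3). The sensitivity term is also optimal for general layers.
- **Depth and acceleration.** Let $\kappa$ be the condition number. Gradient descent with step $1/L$ turns local dimension $W$ into $H\asymp W\log\min(k,\kappa)$ in the worst case. Nesterov's method is never better by more than a constant factor, and it can be worse by an unbounded one (Section 6).

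**Contributions and limitations.** We measure complexity on the neural module itself, whereas (1) measures it on the norms of the module's errors. Some such change is necessary: Appendix D gives a counterexample to (1) as stated. Our lower bounds concern the worst module of a given complexity and the uniform generalization gap. They do not describe a particular trained network.

**Related theoretical works.** The model, the three algorithm properties and the idea of localizing through the neural module come from [1]. Later work treats other unrolled architectures. Schnoor et al. [4] give global bounds that are logarithmic in depth for sparse recovery. Shultzman et al. [5] give local bounds for ISTA and ADMM networks, assuming that the weights lie within $O(\sqrt r)$ of the optimal ones. Atchadé et al. [6] obtain rates that grow polynomially with depth and note the absence of a matching lower bound. Brauer et al. [7] study the expressivity of unrolled gradient descent through its spectral function.

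Contraction inequalities and chain rules [10, 11] pay for the outer map through its Lipschitz constant, and entropy bounds for local complexities appear in [8, 9]. Our upper bound uses Talagrand's comparison theorem and Sudakov's inequality [13], together with the classical summation of local entropies over scales [12]. To our knowledge, the window formula, its matching lower bound and the resulting depth laws are new.

## 2 Setting: Algorithms as Reasoning Modules

**General setting.** Let $x$ and $b$ be independent, with joint law $P$, and let $y^*(x,b)$ be the label. The neural module is a class $\mathcal Q=\{Q_\theta\}$ of maps into a bounded subset $\mathcal S$ of a Euclidean space with norm $\|\cdot\|_F$. The layer $\mathtt{Alg}^k_\phi$ has parameters $\phi\in\Phi\subset\mathbb R^m$, and $B_\Phi=\frac12\operatorname{diam}\Phi<\infty$. The loss is

$$
\ell_{\phi,\theta}(x,b)=\|\mathtt{Alg}^k_\phi(Q_\theta(x),b)-y^*(x,b)\|_2\le B .
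$$

For $n$ i.i.d. samples with empirical measure $P_n$, and independent uniform signs $\sigma_i$, put

$$
R_n\ell^{loc}_{\mathcal F}(r)=\mathbb E_\sigma\sup_{(\phi,\theta):\,P\ell_{\phi,\theta}^2\le r}\ \frac1n\sum_{i=1}^n\sigma_i\ell_{\phi,\theta}(x_i,b_i).
$$

This is zero if the class is empty. To avoid measurability questions, we assume that suprema may be taken over countable subsets.

**Quadratic setting.** This is the special case studied in [1].

- $\mathcal S$ consists of the symmetric $d\times d$ matrices with spectrum in $[\mu,L]$, where $0<\mu<L$. We write $\kappa=L/\mu$.
- The energy is $\frac12y^\top Qy+b^\top y$, with minimizer $\mathtt{Opt}(Q,b)=-Q^{-1}b$. Algorithms start from $0$.
- The labels are $y^*=\mathtt{Opt}(Q^*(x),b)$ for some $Q^*$ with values in $\mathcal S$.
- The vector $b$ is bounded and $\mathbb Ebb^\top=\sigma_b^2I$. We write $M=\sup\|b\|_2/\mu$.

**Notation.** For a function $Z$ of $b$, let $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E_b\exp(\|Z\|_2^2/t^2)\le e\}$. Then $\|Z\|_{L_2}\le\|Z\|_{\psi_2}\le\sup\|Z\|_2$.

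In the quadratic setting, $K\ge1$ is the least number such that $\|\langle v,b\rangle\|_{\psi_2}\le K\sigma_b$ for all unit vectors $v$. It is always finite. It is bounded by an absolute constant if, for example, $b$ is uniform on a centered cube. The letters $C,c$ denote positive absolute constants.

## 3 Properties of Algorithms

**(I) Stability** and **(II) sensitivity** are numbers $\mathit{Stab}(k)>0$ and $\mathit{Sens}(k)\ge0$ such that, for all $Q,Q'\in\mathcal S$ and $\phi,\phi'\in\Phi$,

$$
\begin{aligned}
\|\mathtt{Alg}^k_\phi(Q,b)-\mathtt{Alg}^k_\phi(Q',b)\|_{\psi_2}&\le \mathit{Stab}(k)\|Q-Q'\|_F,\\
\|\mathtt{Alg}^k_\phi(Q,b)-\mathtt{Alg}^k_{\phi'}(Q,b)\|_{\psi_2}&\le \mathit{Sens}(k)\|\phi-\phi'\|_2 .
\end{aligned}
$$

The constants of [1], which are uniform in $b$, satisfy these inequalities.

**(III) Ambiguity** measures how far apart two inputs can be when their outputs agree to accuracy $\sqrt r$:

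$$
\mathit{Amb}(k,r)=\sup_{\phi,Q,Q'}\frac{\|Q-Q'\|_F}{1+r^{-1/2}\|\mathtt{Alg}^k_\phi(Q,b)-\mathtt{Alg}^k_\phi(Q',b)\|_{L_2}} .
$$

Clearly $\mathit{Amb}(k,r)\le\operatorname{diam}\mathcal S$. Convergence gives a second bound, by the argument of [1, Lemma 4.2].

**Lemma 3.1.** *In the quadratic setting, suppose that $\|\mathtt{Alg}_\phi^k(Q,b)-\mathtt{Opt}(Q,b)\|_2\le \mathit{Cvg}(k)\|\mathtt{Opt}(Q,b)\|_2$ for all $\phi,Q,b$. Then*

$$
\mathit{Amb}(k,r)\le\sigma_b^{-1}L^2\max\{\sqrt r,\,2M\,\mathit{Cvg}(k)\}.
$$

**Spectral layers.** In the quadratic setting, call a fixed layer *spectral* if $\mathtt{Alg}^k(Q,b)=-p(Q)b$ for a nonconstant function $p$ on $[\mu,L]$ with Lipschitz constant $\Lambda$. Define

$$
\rho=\frac{\sqrt r}{\sigma_b\sqrt d},\qquad A(\rho)=\max\{|\lambda-\lambda'|:\ \lambda,\lambda'\in[\mu,L],\ |p(\lambda)-p(\lambda')|\le\rho\}.
$$

We say that $\Lambda$ is *attained at level $\rho$* if some pair satisfies $|\lambda-\lambda'|\le2\rho/\Lambda$ and $|p(\lambda)-p(\lambda')|\ge\rho$. If $p$ is continuously differentiable, this holds for all small $\rho$.

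**Lemma 3.2.** *For a spectral layer, $\mathit{Stab}(k)=K\sigma_b\Lambda$ is valid, and $\frac12\sqrt d\,A(\rho)\le \mathit{Amb}(k,r)\le\sqrt d\,A(\rho)$.*

We always use this value of $\mathit{Stab}(k)$ for spectral layers.

**GD and NAG.** Gradient descent and Nesterov's method with step size $s$ iterate

$$
z_j=y_j+\beta(y_j-y_{j-1}),\qquad y_{j+1}=z_j-s(Qz_j+b),\qquad y_0=y_{-1}=0 .
$$

For GD, set $\beta=0$ and $\nu=1$. For NAG, set $\beta=\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}$ and $\nu=2$. Both are spectral for $k\ge2$.

**Proposition 3.3.** *Let $k\ge2$. Let $0<s\le\frac2{\mu+L}$ for GD and $0<s\le\frac4{\mu+3L}$ for NAG. Then*

$$
\Lambda\asymp\tau^2,\qquad\text{where }\tau=\min\{sk^\nu,1/\mu\}.
$$

*Suppose also that $s=1/L$, $\kappa\ge2$ and $\varepsilon:=L\rho\le c$. Then:*

1. *$p$ maps $[\mu,L]$ into $[1/L,1/\mu]$, and $\Lambda$ is attained at level $\rho$.*
2. *$A(\rho)\ge L\varepsilon/10$ for both methods, and $A(\rho)\le L\varepsilon$ for GD.*
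3. *For NAG, $A(0)\ge L/k^2$ whenever $k_0\le k\le c_0\sqrt\kappa$, where $k_0$ and $c_0\le1$ are absolute constants.*

Thus GD with step $1/L$ identifies its input at every depth $k\ge2$, even when it is far from convergence. NAG at intermediate depth sends distinct matrices to the same output. The proofs for this section are in Appendix A.

## 4 Complexity of the Neural Module

Write $\|Q\|_n^2=\frac1n\sum_i\|Q(x_i)\|_F^2$, and let the $G_i$ be independent standard Gaussian vectors in the ambient space of $\mathcal S$. The local Gaussian width of the module is

$$
\hat w(v)=\sup_{Q_0\in\mathcal Q}\mathbb E_G\sup_{Q\in\mathcal Q,\ \|Q-Q_0\|_n\le v}\ \frac1{\sqrt n}\sum_i\langle G_i,Q(x_i)-Q_0(x_i)\rangle .
$$

Its **local dimension** at scale $u$ is

$$
D(u)=\mathbb E\hat D(u),\qquad\text{where }\hat D(u)=\sup_{v\ge u}\frac{\hat w(v)^2}{v^2}.
$$

The function $D$ is nonincreasing. Since $u^2\hat D(u)=\sup_{t\ge1}\hat w(tu)^2/t^2$, the function $u^2D(u)$ is nondecreasing. A **profile** is any function $\mathcal D:(0,\infty)\to[1,\infty)$ with these two properties. In particular, $\max\{D,1\}$ is a profile for every module.

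Three examples illustrate the definition.

- A module contained in a $W$-dimensional linear space has $D\le W$.
- A module with Gaussian complexity at most $R/\sqrt n$ on every sample has $D(u)\le R^2/u^2$.
- Suppose $\log\mathcal N(u,\mathcal Q,L_\infty)\le W\log(1+R/u)$, as for a network that is Lipschitz in $W$ bounded weights. Then Dudley's inequality gives $D(u)\le CW\log(e+R/u)$.

## 5 Generalization Ability

**Main result.** Put $\delta=\sqrt r/\mathit{Stab}(k)$ and define

$$
H_{\mathcal Q}(r)=\int_{\delta}^{2\delta+\mathit{Amb}(k,r)}D(u)\,\frac{du}u,\qquad H_\Phi(r)=m\log\Big(1+\frac{\mathit{Sens}(k)^2B_\Phi^2}{r}\Big). \tag{2}
$$

**Theorem 5.1.** *In the general setting, let $H=H_{\mathcal Q}+H_\Phi$. For all $n\ge1$ and $r>0$,*

$$
\mathbb ER_n\ell^{loc}_{\mathcal F}(r)\le C\Big(\sqrt{\frac{rH(r)}n}+\frac{BH(r)}n\Big). \tag{3}
$$

*The bound also holds with $H_{\mathcal Q}(r)$ replaced by $D(\delta)+\log\mathcal N(\delta,\mathcal Q,L_\infty)$.*

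*Proof sketch.* Ambiguity confines the relevant modules to a set of diameter about $\mathit{Amb}(k,r)$. We halve this diameter repeatedly until it reaches about $\delta$. By Sudakov's inequality, the halving at scale $u$ costs entropy $CD(u)$, and these costs add up to the integral in (2). Stability is used only inside the final cells, where the losses differ by about $\sqrt r$. The full proof is in Appendix B. ∎

**Corollary 5.2 (fast rates).** *Let $r_*\ge B^2(1+H(r_*))/n$, with either version of $H$, and let $t>0$. With probability at least $1-e^{-t}$, every model satisfies*

$$
P\ell_{\phi,\theta}^2\le2P_n\ell_{\phi,\theta}^2+C\big(r_*+B^2t/n\big).
$$

**Comparison with (1).** The first term of (3) dominates when $r\ge B^2H(r)/n$. Put $v=2\delta+\mathit{Amb}(k,r)$. Since $u^2D(u)$ is nondecreasing, $H_{\mathcal Q}\le v^2D(v)/(2\delta^2)$. In this range, therefore,

$$
\mathbb ER_n\ell^{loc}_{\mathcal F}(r)\le C\Big(\mathit{Stab}(k)\,v\sqrt{D(v)/n}+\mathit{Sens}(k)B_\Phi\sqrt{m/n}\Big).
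$$

With Lemma 3.1, this relaxation has the form of (1): stability times the complexity of the module at a radius set by convergence. It has no explicit factor $d$ and no additive constant, and the sensitivity term has gained a factor $\sqrt{m/n}$.

The relaxation can be far from (3), because we also have

$$
H_{\mathcal Q}\le D(\delta)\log\big(2+\mathit{Amb}(k,r)/\delta\big).
$$

Thus poor convergence costs at most a logarithm. For the network with $W$ weights in Section 4, the covering version of the theorem allows

$$
r_*=\frac{CB^2(W+m)}n\log\Big(e+\frac{\sqrt n\,(R\,\mathit{Stab}(k)+\mathit{Sens}(k)B_\Phi)}B\Big).
$$

Classical covering arguments [8, 9] also give bounds of this last type. The window in (2) can remove their factor $\log n$ (see Section 6), and it is optimal in the following sense.

**Theorem 5.3 (matching lower bound).** *Fix $d$, the law of $b$, a level $r$, and a spectral layer for which $\Lambda$ is attained at level $\rho$. Let $\mathcal D$ be any profile, and let $H$ be the integral in (2) with $\mathcal D$ in place of $D$. Suppose $n\ge CH\log(2+H)$.*

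*Then there are a finite input space with the uniform law, a finite module $\mathcal Q$ with $D\le C_0\mathcal D$, and labels $y^*=-p(Q_0(x))b$ with $Q_0(x)\in\mathcal S$, such that*

$$
\mathbb ER_n\ell^{loc}_{\mathcal F}(r)\ge c_K\sqrt{rH/n}.
$$

*Here $C_0$ is absolute and $c_K>0$ depends only on $K$. If $p$ maps into $[1/L,1/\mu]$, then these are labels of the quadratic setting, with $Q^*=p(Q_0)^{-1}$.*

*Proof sketch.* We place one binary code at each of a sequence of scales in the window. The codes are separated, so the local dimension sees essentially one of them at a time. We choose their eigenvalues so that $p$ maps all these scales to the same output scale. The dimensions of the codes then add. The full proof is in Appendix C. ∎

By desymmetrization,

$$
\mathbb E\sup_{P\ell^2\le r}|P\ell-P_n\ell|\ge\tfrac12\mathbb ER_n\ell^{loc}_{\mathcal F}(r)-\tfrac12\sqrt{r/n}.
$$

So the same lower bound holds for the uniform generalization gap once $H$ exceeds a constant depending on $K$. Remark C.2 shows that $H_\Phi$ cannot be reduced for general layers.

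**Beyond quadratic energies.** Consider projected gradient descent on a compact convex set, with a learned step in $[s_0,1/L]$. Let the energy be $\mu$-strongly convex and $L$-smooth in $y$. Suppose that, on this set, its gradient is bounded by $g_0$ and is $g_1$-Lipschitz in $Q$. A step of size $s$ is a $(1-s\mu)$-contraction, so summing geometric series gives

$$
\mathit{Stab}(k)=g_1\min\{k/L,1/\mu\},\qquad \mathit{Sens}(k)=g_0\min\{k,1/(s_0\mu)\}.
$$

Theorem 5.1 then applies with $\mathit{Amb}\le\operatorname{diam}\mathcal S$. It applies in the same way to the contractive RNN layers of [1, Section 6], which have no worst-case convergence guarantee.

## 6 The Cost of Depth and Acceleration

Consider GD or NAG in the quadratic setting, with $s=1/L$, $k\ge2$, $\kappa\ge2$ and $\varepsilon=L\rho\le c$. Fix the law of $b$ and a profile $\mathcal D$, and define $H$ as in Theorem 5.3. Let $\mathfrak R_n(r)$ be the supremum of $\mathbb ER_n\ell^{loc}_{\mathcal F}(r)$ over all laws of $x$, all $Q^*$, and all modules with $D\le C_0\mathcal D$.

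**Corollary 6.1.** *If $n\ge CH\,(M^2/r+\log(2+H))$, then*

$$
\mathfrak R_n(r)\asymp\sqrt{rH/n}.
$$

*For $W\ge1$ and $0<\alpha\le2$, the order of $H$ is as follows.*

| Profile $\mathcal D(u)$ | GD | NAG |
|---|---|---|
| $W$ | $W\log\min(k,\kappa)$ | $W\log(k/\varepsilon)$, for $k_0\le k\le c_0\sqrt\kappa$ |
| $W\max\{1,(L\sqrt d/u)^\alpha\}$ | $W\big(\min(k,\kappa)^2/\varepsilon\big)^\alpha$ | $W\big(\min(k^2,\kappa)^2/\varepsilon\big)^\alpha$ |

*For every profile, $H_{\rm NAG}\gtrsim H_{\rm GD}$ at equal depth, and $H_{\rm GD}$ is nondecreasing in $k$ up to a constant factor. The implied constants depend only on $K$ and $\alpha$.*

*Proof.* Both $p(Q)$ and $(Q^*)^{-1}$ have spectrum in $[0,1/\mu]$, so we may take $B=M$. Theorems 5.1 and 5.3, with Proposition 3.3, give the first claim.

By Lemma 3.2 and Proposition 3.3,

$$
\delta\asymp\frac{\sqrt d\,L\varepsilon}{\min(k^\nu,\kappa)^2},\qquad \sqrt d\,L\varepsilon\lesssim \mathit{Amb}\le\sqrt d\,L .
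$$

For GD, $\mathit{Amb}\asymp\sqrt d\,L\varepsilon$. For NAG in the stated range, $\mathit{Amb}\gtrsim\sqrt d\,L/k^2$, so $k^2/\varepsilon\lesssim \mathit{Amb}/\delta\lesssim k^4/\varepsilon$.

In the first row, $H=W\log(2+\mathit{Amb}/\delta)$. In the second row, the window lies below $3\sqrt d\,L$, so $H\asymp W(\sqrt d\,L/\delta)^\alpha$. This gives the table.

For the last claim, write

$$
H=\int_1^{2+\mathit{Amb}/\delta}\mathcal D(\delta v)\,\frac{dv}v .
$$

This expression decreases with $\delta$ and increases with the ratio $\mathit{Amb}/\delta$. By the two profile properties, changing either quantity by a constant factor changes $H$ by at most a constant factor. The estimates above now give both comparisons. ∎

For a module with $D\le W$, GD therefore has critical level $r_*=O_K(M^2W\log\min(k,\kappa)/n)$, with no factor $\log n$. (The bound $A(\rho)\le L^2\rho$ holds for all $\rho$.) For NAG at intermediate depth, the ratio $H_{\rm NAG}/H_{\rm GD}$ is unbounded as $r\to0$.

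Chen et al. [1] suggest that, for a suitably sized module, the complexity follows $\mathit{Stab}(k)\mathit{Cvg}(k)$, so that depth and acceleration improve generalization. Corollary 6.1 shows that no profile has this behavior in the worst case. This is compatible with their experiments, which concern particular trained networks. A faster algorithm can still reduce the approximation error.

## 7 Conclusion and Discussion

A reasoning layer exposes a window of scales of the neural module, and the local dimensions within that window add. For spectral layers, this gives the worst-case local complexity up to constants. Two questions remain open. One is whether the lower bounds are attained by standard network classes. The other is whether a single learned step size in GD incurs the full logarithm in $H_\Phi$.

## References

[1] X. Chen, Y. Zhang, C. Reisinger, L. Song. Understanding deep architectures with reasoning layer. NeurIPS, 2020. arXiv:2006.13401.

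[2] B. Amos, J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. ICML, 2017.

[3] P.-W. Wang, P. Donti, B. Wilder, J. Z. Kolter. SATNet: Bridging deep learning and logical reasoning using a differentiable satisfiability solver. ICML, 2019.

[4] E. Schnoor, A. Behboodi, H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364.

[5] A. Shultzman, E. Azar, M. R. D. Rodrigues, Y. C. Eldar. Generalization and estimation error bounds for model-based neural networks. ICLR, 2023.

[6] Y. Atchadé, X. Liu, Q. Zhu. A statistical perspective on algorithm unrolling models for inverse problems. arXiv:2311.06395.

[7] C. Brauer, N. Breustedt, T. de Wolff, D. A. Lorenz. Learning variational models with unrolling and bilevel optimization. arXiv:2209.12651.

[8] P. L. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. Annals of Statistics 33, 2005.

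[9] Y. Lei, L. Ding, Y. Bi. Local Rademacher complexity bounds based on covering numbers. arXiv:1510.01463.

[10] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[11] Y. Chu, M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474.

[12] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics 27, 1999.

[13] R. Vershynin. *High-Dimensional Probability*, first edition. Cambridge University Press, 2018.

## A Proof of Algorithm Properties

### Proof of Lemma 3.1

We have $Q-Q'=Q(Q'^{-1}-Q^{-1})Q'$ and $\|(Q^{-1}-Q'^{-1})b\|_{L_2}=\sigma_b\|Q^{-1}-Q'^{-1}\|_F$. Hence

$$
\sigma_bL^{-2}\|Q-Q'\|_F\le 2M\,\mathit{Cvg}(k)+\|\mathtt{Alg}^k_\phi(Q,b)-\mathtt{Alg}^k_\phi(Q',b)\|_{L_2}.
$$

The claim follows from the definition of ambiguity. ∎

### Proof of Lemma 3.2

We use the following form of the classical chord argument.

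> **(Chord)** If $\lambda<\lambda'$ and $N\ge1$ is an integer, then $p$ has increment exactly $(p(\lambda')-p(\lambda))/N$ on some subinterval of length $(\lambda'-\lambda)/N$.

Indeed, this value is the average of the increments on $N$ consecutive subintervals, and the increment depends continuously on the left endpoint. Taking $N=\max\{1,\lceil|p(\lambda)-p(\lambda')|/\rho\rceil\}$ gives

$$
|\lambda-\lambda'|\le A(\rho)\big(1+|p(\lambda)-p(\lambda')|/\rho\big). \tag{4}
$$

Let $Q$ and $Q'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$. For any function $f$, we have the standard identity

$$
\|f(Q)-f(Q')\|_F^2=\sum_{i,j}(f(\lambda_i)-f(\lambda'_j))^2\langle u_i,u_j'\rangle^2 ,
$$

and the weights $\langle u_i,u'_j\rangle^2$ sum to $d$. It follows that $\|p(Q)-p(Q')\|_F\le\Lambda\|Q-Q'\|_F$.

For a matrix $V$ with rows $V_i$, the ratio $\|Vb\|_2^2/\|V\|_F^2$ is a convex combination of the numbers $\langle V_i/\|V_i\|_2,b\rangle^2$. Convexity of the exponential gives $\|Vb\|_{\psi_2}\le K\sigma_b\|V\|_F$. This proves the stability claim.

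The same identity, (4) and Minkowski's inequality give

$$
\|Q-Q'\|_F\le A(\rho)\Big(\sqrt d+\frac{\|p(Q)-p(Q')\|_F}{\rho}\Big)=\sqrt d\,A(\rho)\Big(1+\frac{\|(p(Q)-p(Q'))b\|_{L_2}}{\sqrt r}\Big).
$$

This is the upper bound on ambiguity. For the lower bound, take $Q=\lambda I$ and $Q'=\lambda'I$ for a pair that attains $A(\rho)$. ∎

### Proof of Proposition 3.3

Put $\xi=1-s\lambda$ and $q=(s\mu)^{1/\nu}\in(0,1)$. The spectral functions satisfy

$$
p_{j+1}=\xi\big(p_j+\beta(p_j-p_{j-1})\big)+s,\qquad p_0=p_{-1}=0 .
$$

Let $g(z)=1+\beta(1-z)$ and $\chi(z)=1-\xi zg(z)$. Then $\sum_kp_kz^k=sz/((1-z)\chi(z))$. Differentiating $l$ times in $\lambda$ gives

$$
\sum_kp_k^{(l)}(\lambda)z^k=(-1)^l\,l!\,(sz)^{l+1}\frac{g(z)^l}{1-z}\,\chi(z)^{-l-1}. \tag{5}
$$

**Roots.** We claim that $\chi(z)=\prod_{i=1}^\nu(1-\zeta_iz)$ with $|\zeta_i|\le1-q$, and that every $\zeta_i$ equals $1-q$ at $\lambda=\mu$. For GD this is immediate.

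For NAG, the $\zeta_i$ solve $\zeta^2-\xi(1+\beta)\zeta+\xi\beta=0$. The discriminant is $4\xi(\xi-1+q^2)/(1+q)^2$.

- If $0\le\xi\le1-q^2$, then $|\zeta_i|^2=\xi\beta\le(1-q)^2$. At $\lambda=\mu$ the root $1-q$ is double.
- If $\xi<0$, the roots have opposite signs and the negative one has the larger modulus. The polynomial at $-(1-q)$ equals $\beta(4-s\mu-3s\lambda)\ge0$, so that root is at least $-(1-q)$.

This proves the claim. The root bound for NAG also appears in [1, Appendix A].

**Derivatives.** The coefficients of $g^l/(1-z)$ lie in $[0,4]$ for $l\le2$. They equal $1$ for $l=0$ and are at least $1$ for $l=1$. Comparing coefficients in (5) therefore gives $|p^{(l)}_k(\lambda)|\le|p_k^{(l)}(\mu)|$ for $l\le2$. In particular, $\Lambda=|p_k'(\mu)|$.

Put $N=\min\{k,1/q\}$, so that $\tau=sN^\nu$. For every integer $a\ge1$,

$$
\sum_{j<k}\binom{j+a-1}{a-1}(1-q)^j\le\min\{k^a,q^{-a}\}=N^a .
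$$

Taking $a=\nu(l+1)$ yields

$$
|p_k|\le\tau,\qquad\Lambda\le4\tau^2,\qquad|p_k''|\le8\tau^3 .
$$

For the reverse bound on $\Lambda$, keep only the terms with $j<N/2$. They satisfy $j\le k-2$ and $(1-q)^j\ge1/2$. Hence

$$
\Lambda\ge\frac{s^2}2\sum_{j<N/2}\binom{j+2\nu-1}{2\nu-1}\ge\frac{s^2(N/2)^{2\nu}}{2\,(2\nu)!}\ge c\tau^2 .
$$

**Part 1.** Now let $s=1/L$, so that $0\le\xi<1$. The residual $e_j=1-\lambda p_j$ satisfies $e_{j+1}=\xi(e_j+\beta(e_j-e_{j-1}))$, with $e_0=e_{-1}=1$. Put $V_j=(1-\xi)e_j^2+\xi(e_j-e_{j-1})^2$. Expanding the squares gives

$$
V_{j+1}=\xi\big((1-\xi)e_j^2+\xi\beta^2(e_j-e_{j-1})^2\big)\le\xi V_j .
$$

Since $V_0=1-\xi$, we get $e_k^2\le\xi^k\le\xi^2$. Thus $1/L\le p_k(\lambda)\le2/\lambda$. We also have $p_k\le\tau\le1/\mu$.

Since $\tau\ge2/L$, the condition $L\rho\le c$ ensures that $2\rho/\Lambda\le L/2\le L-\mu$ and $16\tau^3\rho/\Lambda\le\Lambda/2$. Hence $|p_k'|\ge\Lambda/2$ on $[\mu,\mu+2\rho/\Lambda]$. The endpoints of this interval show that $\Lambda$ is attained at level $\rho$.

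**Part 2.** We have $|p_k(L/2)-p_k(L)|\le4/L$. By (4), $L/2\le A(\rho)(1+4/\varepsilon)$, which gives $A(\rho)\ge L\varepsilon/10$. For GD,

$$
-p_k'=s^2\sum_{j=1}^{k-1}j\xi^{j-1}\ge L^{-2},
$$

so $A(\rho)\le L^2\rho$ for every $\rho$.

**Part 3.** For NAG and $\mu<\lambda<L$, the roots are $\varrho e^{\pm i\omega}$. Here $\varrho^2=\xi\beta$, and $\omega\in(0,\pi/2)$ satisfies $\sin^2\omega=(s\lambda-q^2)/(1-q^2)$. Therefore

$$
p_k(\lambda)=s\sum_{j<k}\varrho^j\frac{\sin((j+1)\omega)}{\sin\omega}.
$$

Fix $t>0$ and put $\lambda=Lt^2/k^2$. Along any sequence with $k\to\infty$ and $kq\to0$, we eventually have $\mu<\lambda<L$. Moreover, $k\omega\to t$ and $\varrho^k\to1$. The sum is then a Riemann sum, and

$$
\frac{L}{k^2}\,p_k(\lambda)\longrightarrow\int_0^1\frac{\sin(tv)}t\,dv=\frac{1-\cos t}{t^2}.
$$

At $t=\pi,2\pi,3\pi$, the limits are $2/\pi^2$, $0$ and $2/(9\pi^2)$. So there are absolute constants $k_0,c_0$ such that, for $k\ge k_0$ and $kq\le c_0$, the value at $3\pi$ lies strictly between the other two. By continuity, it is also taken at some $t\in(\pi,2\pi)$. Thus $A(0)\ge5\pi^2L/k^2$. Since $q=\kappa^{-1/2}$, this proves Part 3. ∎

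## B Generalization Ability

We use three published results.

**(F1) Sudakov's inequality** [13, Theorem 7.4.1]. If a centered Gaussian process $Y$ has $N$ indices at pairwise $L_2$ distance at least $u$, then $\mathbb E\sup Y\ge cu\sqrt{\log N}$.

**(F2) Talagrand's comparison theorem** [13, Theorems 8.5.5 and 8.6.1]. Let $Z$ be a centered process and $Y$ a centered Gaussian process with $\|Z_w-Z_{w'}\|_{\psi_2}\le C\|Y_w-Y_{w'}\|_{L_2}$. Let $\Delta$ be the $L_2$ diameter of $Y$. Then, for $v\ge0$, with probability at least $1-2e^{-v^2}$,

$$
\sup_{w,w'}|Z_w-Z_{w'}|\le C'(\mathbb E\sup Y+v\Delta).
$$

Also, $\Delta\le\sqrt{2\pi}\,\mathbb E\sup Y$.

**(F3) Localization** [8, Theorem 3.3]. Let $\mathcal G$ be a class of $[0,1]$-valued functions. Suppose that $\mathbb ER_n\{f\in\mathcal G:Pf\le z\}\le\sqrt{zz_0}$ for all $z\ge z_0$. Then, with probability at least $1-e^{-t}$, every $f\in\mathcal G$ satisfies $Pf\le2P_nf+C(z_0+t/n)$.

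### Proof of Theorem 5.1

Write $S=\mathit{Stab}(k)$, $T=\mathit{Sens}(k)$ and $U=\mathit{Amb}(k,r)$. Let $\mathcal T$ be the set of $w=(\phi,\theta)$ with $P\ell_w^2\le r$. We may assume that it is nonempty.

Until Step 5, we condition on $x_1,\dots,x_n$. Define

$$
\hat r=\sup_{w\in\mathcal T}P_n\ell_w^2,\qquad\bar r=\mathbb E_b\hat r,\qquad\gamma=1+\sqrt{\bar r/r},\qquad\hat H=\int_\delta^{2\delta+U}\hat D(u)\frac{du}u+H_\Phi .
$$

Monotonicity gives $\hat D(2\delta)\le\hat H/\log2$.

**Step 1: partition the algorithm parameters.** Put $\eta=\min\{\sqrt r,2TB_\Phi\}$. If $2TB_\Phi\le\sqrt r$, keep $\Phi$ as a single part. Otherwise, use the volume bound to split it into at most $(1+8TB_\Phi/\sqrt r)^m$ parts of diameter at most $\sqrt r/T$.

In both cases, the $N_\Phi$ parts $\Phi_a$ satisfy

$$
T\operatorname{diam}\Phi_a\le\eta,\qquad\log N_\Phi+m\eta^2/r\le CH_\Phi. \tag{6}
$$

**Step 2: localize the module.** Let $\mathcal Q_a$ consist of the $Q_\theta$ such that $(\phi,\theta)\in\mathcal T$ for some $\phi\in\Phi_a$. For two such pairs $w=(\phi,\theta)$ and $w'=(\phi',\theta')$,

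$$
\|\mathtt{Alg}^k_\phi(Q_\theta(x_i),b)-\mathtt{Alg}^k_\phi(Q_{\theta'}(x_i),b)\|_{L_2}\le\|\ell_w(x_i,\cdot)\|_{L_2}+\|\ell_{w'}(x_i,\cdot)\|_{L_2}+\sqrt r .
$$

For every $w\in\mathcal T$, we have $\frac1n\sum_i\|\ell_w(x_i,\cdot)\|_{L_2}^2\le\bar r$. The definition of $U$ and Minkowski's inequality over $i$ now show that $\mathcal Q_a$ has $\|\cdot\|_n$-diameter at most $2\gamma U$.

**Step 3: halve the diameter.** Consider any subset of $\mathcal Q$ of diameter at most $v$. By (F1), a maximal $v/4$-separated subset of it has at most $\exp(C\hat D(v))$ points. So the set splits into that many parts of diameter at most $v/2$.

Let $J\ge0$ be the least integer with $2^J\delta\ge U$. Starting from $\mathcal Q_a$, apply this splitting with $v=2^{j+1}\gamma\delta$ for $j=J,\dots,1$. The final parts have diameter at most $2\gamma\delta$. The logarithm of their number is at most

$$
C\sum_{j=1}^J\hat D(2^j\delta)\le C'\hat H .
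$$

To see this inequality, bound each term with $j<J$ by $(\log2)^{-1}\int_{2^{j-1}\delta}^{2^j\delta}\hat D(u)\,du/u$, and bound the last term by $\hat D(2\delta)$.

Together with Step 1, this partitions $\mathcal T$ into $N$ cells, with $\log N\le C\hat H$. The partition depends only on the $x_i$.

**Step 4: bound the process.** Let $g$ be a standard Gaussian vector in $\mathbb R^m$, independent of the $G_i$. Put

$$
Z_w=\frac1n\sum_i\sigma_i\ell_w(x_i,b_i),\qquad Y_w=\frac Sn\sum_i\langle G_i,Q_\theta(x_i)\rangle+\frac T{\sqrt n}\langle g,\phi\rangle .
$$

As a function of the $\sigma_i$ and $b_i$, an increment of $Z$ is a sum of independent centered subgaussian variables. Thus

$$
\|Z_w-Z_{w'}\|_{\psi_2}^2\le\frac Cn\big(S^2\|Q_\theta-Q_{\theta'}\|_n^2+T^2\|\phi-\phi'\|_2^2\big)=C\|Y_w-Y_{w'}\|_{L_2}^2 .
$$

On each cell, the $L_2$ diameter of $Y$ is at most $3\gamma\sqrt{r/n}$. By (6), on each cell we also have

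$$
\mathbb E\sup Y\le2S\gamma\delta\sqrt{\hat D(2\delta)/n}+\eta\sqrt{m/n}\le C\gamma\sqrt{r\hat H/n}.
$$

Choose a representative of each nonempty cell, depending only on the $x_i$. Apply (F2) to every cell, take a union bound, and integrate the tail. The expected maximal deviation of $Z$ from the representatives is then at most

$$
C\gamma\sqrt{r\hat H/n}+C\gamma\sqrt{r\log N/n}\le C'\gamma\sqrt{r\hat H/n}.
$$

Given the $b_i$, Massart's finite class lemma bounds the expected maximum of $Z$ over the representatives by $\sqrt{2\hat r\log N/n}$. Averaging over the $b_i$ gives at most $\sqrt{2\bar r\log N/n}$. Since $\bar r\le\gamma^2r$,

$$
\mathbb E\big[R_n\ell^{loc}_{\mathcal F}(r)\mid x_1,\dots,x_n\big]\le C\gamma\sqrt{r\hat H/n}. \tag{7}
$$

**Step 5: remove the conditioning.** Let $\mathcal R=\mathbb ER_n\ell^{loc}_{\mathcal F}(r)$. Symmetrization and scalar contraction give $\mathbb E\hat r\le r+4B\mathcal R$. Hence $r\,\mathbb E\gamma^2\le4r+8B\mathcal R$.

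Since $\mathbb E\hat H=H$, applying the Cauchy–Schwarz inequality to (7) yields

$$
\mathcal R\le C\sqrt{(r+B\mathcal R)H/n}.
$$

Solving for $\mathcal R$ proves (3).

For the covering version, replace Step 3 by an $L_\infty$ cover of radius $\delta$. The remaining steps are unchanged, with $\hat H=\hat D(\delta)+\log\mathcal N(\delta,\mathcal Q,L_\infty)+H_\Phi$. ∎

### Proof of Corollary 5.2

By its definition, $\mathit{Amb}(k,r)/\sqrt r$ is nonincreasing in $r$. Since

$$
H_{\mathcal Q}=\int_1^{2+\mathit{Amb}/\delta}D(\delta v)\,\frac{dv}v,
$$

the function $H$ is nonincreasing. The covering version is nonincreasing as well.

Let $\mathcal G=\{\ell_w^2/B^2\}\cup\{0\}$ and $z_*=r_*/B^2$. For $z\ge z_*$, scalar contraction and (3) give

$$
\mathbb ER_n\{f\in\mathcal G:Pf\le z\}\le\frac2B\,\mathbb ER_n\ell^{loc}_{\mathcal F}(B^2z)+\sqrt{z/n}\le C\sqrt{zz_*}.
$$

The term $\sqrt{z/n}$ accounts for adjoining the zero function. Now apply (F3) with $z_0=C^2z_*$. ∎

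## C Lower Bounds

Put $a=\rho/\Lambda$ and $A=A(\rho)$. Since $\Lambda$ is attained at level $\rho$, we have $L-\mu\ge a$. Any pair at distance $a$ has increment at most $\rho$, so $A\ge a$.

**Lemma C.1.** *For every $u\in[a,A]$, there are $\lambda,\lambda'\in[\mu,L]$ with*

$$
u/4\le\lambda'-\lambda\le2u\qquad\text{and}\qquad|p(\lambda')-p(\lambda)|=\rho/2 .
$$

*Proof.* The pairs satisfying the distance condition form a convex set. By continuity, it suffices to find one such pair with increment at most $\rho/2$ in absolute value, and one with increment at least $\rho/2$.

For the first, apply (Chord) to a pair attaining $A$, with $N=\lceil2A/u\rceil\ge2$. The new distance $A/N$ lies in $[u/3,u/2]$.

For the second, start from a pair at distance at most $2a\le2u$ with increment at least $\rho$. If its distance is at least $u/4$, we are done. Otherwise, since $L-\mu\ge u$, there is a point of $[\mu,L]$ at distance exactly $u/4$ from the interval spanned by the pair. Its distances to both endpoints lie in $[u/4,u/2]$. One of the two corresponding increments is at least $\rho/2$. ∎

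### Proof of Theorem 5.3

We use matrices of the form $Q(x)=f(x)I$. The local dimension of such a class at scale $\sqrt d\,u$ equals that of the scalar class at scale $u$. We therefore work with scalar functions and the profile $\mathcal E(u)=\mathcal D(\sqrt d\,u)$.

**Step 1: choose the scales.** Let $u_j=4^ja$ for $0\le j\le J$, where $J$ is maximal with $u_J\le A$. Put $h_j=\lceil\mathcal E(u_j)\rceil\le2\mathcal E(u_j)$, and define

$$
\mathcal J=\{j:2^jh_j\ge2^ih_i\text{ for all }i\le j\},\qquad h=\sum_{j\in\mathcal J}h_j .
$$

If $i$ is the last element of $\mathcal J$ not exceeding $j$, then $h_j\le2^{i-j}h_i$. Thus $h\le\sum_jh_j\le2h$. We claim that

$$
cH/K^2\le h\le CH. \tag{8}
$$

By Lemma 3.2 and $K\ge1$,

$$
H\le\int_{a/K}^{3A}\mathcal E(u)\frac{du}u\le\frac{K^2\mathcal E(a)}2+C\sum_jh_j .
$$

This gives the left inequality in (8).

Lemma 3.2, the substitution $u\mapsto Ku$ and monotonicity also give

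$$
H\ge\int_a^{2a+A/2}\mathcal E(u)\frac{du}u .
$$

Now $\mathcal E(a)\le4\mathcal E(2a)\le CH$. For $j\ge1$, we have $\mathcal E(u_j)\le(\log2)^{-1}\int_{u_j/4}^{u_j/2}\mathcal E(u)\,du/u$, and these intervals are disjoint subsets of $[a,A/2]$. This gives the right inequality in (8). In particular, the hypothesis on $n$ implies $n\ge16h\log(2h)$.

**Step 2: construct the module.** Let the input space be the disjoint union of blocks $I_j$ of size $h_j$, for $j\in\mathcal J$, with the uniform law. Let $\mathcal C_j\subset\{0,1\}^{I_j}$ be maximal with pairwise Hamming distances greater than $h_j/4$. By maximality, every binary vector is within distance $h_j/4$ of $\mathcal C_j$.

Let $(\lambda_j,\lambda_j')$ be given by Lemma C.1 at $u=u_j$. For $\omega\in\prod_{j\in\mathcal J}\mathcal C_j$ and $x\in I_j$, set

$$
f_\omega(x)=\lambda_j+(\lambda_j'-\lambda_j)\omega_x,\qquad Q_0(x)=\lambda_jI .
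$$

The loss of the module $f_\omega I$ is $\ell_\omega(x,b)=\frac\rho2\,\omega_x\|b\|_2$. So $P\ell_\omega^2\le\rho^2d\sigma_b^2/4\le r$ for every $\omega$.

**Step 3: bound the local dimension.** Let $N_x$ count the occurrences of $x$ in the sample. Let $\Omega$ be the event that $n/(2h)\le N_x\le2n/h$ for all $x$. Chernoff's bound gives

$$
\Pr(\Omega^c)\le2h\,e^{-n/(8h)}\le\frac1{2h}.
$$

Work on $\Omega$, and put $v_j=u_j\sqrt{h_j/h}\le u_j$. If $\omega$ and $\omega'$ differ on block $j$, then

$$
\|f_\omega-f_{\omega'}\|_n^2\ge\Big(\frac{u_j}4\Big)^2\cdot\frac{h_j}4\cdot\frac1{2h}=\frac{v_j^2}{128}.
$$

Thus only blocks with $v_j\le12v$ can vary within a ball of radius $v$ centered in the class. If there is no such block, then $\hat w(v)=0$.

Otherwise, let $i$ be the largest index of such a block. Block $j$ contributes at most

$$
2u_j\sum_{x\in I_j}\sqrt{N_x/n}\le3v_j\sqrt{h_j}
$$

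to the width. For $j\le i$, the definition of $\mathcal J$ gives

$$
v_j\sqrt{h_j}=a4^jh_j/\sqrt h\le2^{j-i}v_i\sqrt{h_i}.
$$

Summing over the blocks and using both profile properties, we obtain

$$
\hat w(v)^2\le36v_i^2h_i\le72v_i^2\mathcal E(v_i)\le72(12v)^2\mathcal E(12v)\le Cv^2\mathcal E(v).
$$

So $\hat D\le C\mathcal E$ on $\Omega$. On $\Omega^c$ we have $\hat D\le h$, because the class lies in an $h$-dimensional linear space. Hence $D\le C\mathcal E+\frac12\le C_0\mathcal E$.

**Step 4: bound the complexity from below.** Put $Z_x=\sum_{i:x_i=x}\sigma_i\|b_i\|_2$. The product structure of the class gives

$$
\mathbb ER_n\ell^{loc}_{\mathcal F}(r)=\frac\rho{2n}\sum_{j\in\mathcal J}\mathbb E\max_{\omega\in\mathcal C_j}\sum_{x\in I_j}\omega_xZ_x .
$$

The vector $(Z_x)$ has the same law as $(\epsilon_x|Z_x|)$, where the $\epsilon_x$ are fresh independent uniform signs. By Jensen's inequality, replacing each $|Z_x|$ by its mean can only decrease the expected maximum. These means are all equal.

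Choosing $\omega$ within distance $h_j/4$ of the indicator of $\{\epsilon_x=1\}$ shows that

$$
\mathbb E\max_{\omega\in\mathcal C_j}\sum_{x\in I_j}\omega_x\epsilon_x\ge\frac{h_j}2-\frac{h_j}4=\frac{h_j}4 .
$$

Jensen's and Khintchine's inequalities, with $\Pr(\Omega)\ge1/2$, give

$$
\mathbb E|Z_x|\ge\mathbb E\|b\|_2\;\mathbb E\sqrt{N_x/2}\ge\tfrac14\mathbb E\|b\|_2\sqrt{n/h}.
$$

Finally, $\|b\|_{\psi_2}\le K\sigma_b\sqrt d$, so Hölder's inequality gives

$$
\mathbb E\|b\|_2\ge\frac{(\mathbb E\|b\|_2^2)^{3/2}}{(\mathbb E\|b\|_2^4)^{1/2}}\ge\frac{c\,\sigma_b\sqrt d}{K^2}.
$$

Combining these estimates yields $\mathbb ER_n\ell^{loc}_{\mathcal F}(r)\ge cK^{-2}\sqrt{rh/n}$. The theorem follows from (8). ∎

**Remark C.2 (the sensitivity term).** Fix $m$, $r$ and positive $T,B_\Phi$. Put

$$
\eta=\min\{\sqrt r,TB_\Phi/2\},\qquad h=\lfloor m\log_2(TB_\Phi/\eta)\rfloor .
$$

By the volume bound, the ball of radius $B_\Phi$ contains an $\eta/T$-separated set $\Phi$ of size $2^h$. Choose a bijection $F:\Phi\to\{0,1\}^h$.

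Let $x$ be uniform on $\{1,\dots,h\}$. Take the single module $Q(x)=x$, the label $0$, and the layer $\mathtt{Alg}_\phi(x,b)=\eta F(\phi)_x$. Its sensitivity is at most $T$, its module has $D=0$, and all its losses satisfy $P\ell^2\le r$. For $n\ge h$, Khintchine's inequality gives a complexity of at least

$$
c\eta\sqrt{h/n}\ge c'\sqrt{\frac{rm}n\log\Big(1+\frac{T^2B_\Phi^2}r\Big)} .
$$

This matches the contribution of $H_\Phi$ to (3).

## D Why Complexity Must Be Measured on the Module

In [1], the constants $C_1,C_2,C_3$ of (1) depend on the covering number of the scalar class $\ell_{\mathcal Q}=\{\|Q_\theta-Q^*\|_F\}$. They vanish when that number is $1$. The following example shows that $\ell_{\mathcal Q}$ carries too little information.

Take $d=1$, $\mu=1$, $L=3$ and $Q^*\equiv2$. Let $b$ be a uniform sign, and let $x$ be uniform on $\{1,\dots,n\}$. Put $Q_\theta(x)=2+\theta_x$ for $\theta\in\{\pm1\}^n$. Use three steps of GD with the fixed step size $1/3$.

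Then $\ell_{\mathcal Q}=\{1\}$ and $B_\Phi=0$. So (1) equals $4\sqrt2\,\mathit{Stab}(3)/\sqrt n$, which tends to zero.

On the other hand, $p(1)=19/27$ and $p(3)=1/3$. The loss at $x$ is therefore $11/54$ or $9/54$, according to the sign $\theta_x$. These choices can be made separately at each $x$. Keeping only the points sampled exactly once gives

$$
\mathbb ER_n\ell^{loc}_{\mathcal F}(1)\ge\frac1{27}\cdot\frac12\Big(1-\frac1n\Big)^{n-1}\ge\frac1{54e}.
$$

This contradicts (1) for large $n$. The gap is in the proof of [1, Theorem C.2], where the Cauchy–Schwarz inequality is applied term by term to a sum whose terms carry random signs. None of our proofs uses that step.
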